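# TERMINATION OF A KERNEL-FUNCTION INTERIOR-POINT ALGORITHM FOR LO WITH STEP SIZE 1/2 IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Ji analyzed a large-update interior-point algorithm for linear optimization with a small default step size, and tested it with constant step sizes. We ask whether one can tell in advance that a constant step size will work on a given problem. We take the setting that performed best in their tests, kernel parameter $p=5/2$ and step size $\alpha=1/2$, with barrier update $\theta=1/10$. The starting point and the threshold $\tau=\Theta(n)$ are part of the input. We show that the inner loop can simulate any polynomial differential equation whose approximate solutions stay bounded, and that deciding termination is PSPACE-hard. Some runs terminate only after a number of iterations exponential in a power of the input length. All iterates in these constructions lie in a fixed wide neighborhood of the central path, and the results tolerate residuals of norm $1/n$ in the centering equation.

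**Keywords:** linear optimization; kernel function; primal-dual interior-point algorithm; constant step size; period doubling; PSPACE-hardness.

## 1. Introduction

We study the linear optimization (LO) problem
$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank, together with its dual
$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Peng et al. [15] and Bai et al. [3] showed that large-update interior-point methods (IPMs) need only $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations if the logarithmic barrier is replaced by a suitable kernel function. Li, Zhang and Ji [13] obtained this bound, with $p=\log n$, for
$$\psi(t)=\frac{t^2-1}2-\int_1^t u^{-2p}\exp\Big(\frac pu-p\Big)du,\qquad p\ge1. \tag{1}$$
Their proof uses a small default step size, whereas their experiments use the constant step sizes $\alpha\in\{0.1,0.3,0.5\}$, with $p\in\{1,2,2.5\}$. The pair $(p,\alpha)=(2.5,0.5)$ does best. They note that $\alpha$ cannot be increased indefinitely. This raises a question: *given an LO problem, can one tell whether the algorithm will terminate with a given constant step size?*

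Long steps are known to cause complicated behavior in affine scaling methods. Mascarenhas [14] gave an example of convergence to a nonoptimal point, and Castillo and Barnes [6] found chaotic behavior on a particular problem. Bruin et al. [5] analyzed period doubling in a model of primal-dual affine scaling obtained by dropping the product $\Delta x\Delta s$, which is the term through which the problem data act. Allamigeon et al. [2] proved iteration lower bounds for logarithmic barrier methods that are exponential in the dimension, using coefficients of exponential length. Predicting a run is known to be hard for the simplex method [1], [9], [10] and for online gradient descent [7]. We know of no such result for IPMs based on kernel functions.

We show that the question is PSPACE-hard for $(p,\alpha)=(2.5,0.5)$ and barrier update $\theta=0.1$. The input consists of the LO problem, a threshold $\tau=\Theta(n)$, as the large-update theory allows, and a starting point whose barrier value is at most $\tau$. The hardness follows from a simulation theorem: by choosing the input, one can make the inner loop follow any polynomial differential equation whose approximate solutions stay bounded. All iterates satisfy $\frac23\mu\le x_is_i\le2\mu$, and the Newton systems need not be solved exactly. These results do not conflict with the polynomial bound in [13], which concerns the default step size.

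In the construction, a large block of coordinates oscillates with period two. It holds the remaining coordinates at the onset of a second period doubling, where weak coupling through the matrix $A$ controls them. Computing with pumped subharmonic oscillations is the idea of Goto's parametron [11]. We also draw on the theory of weakly coupled cells near a bifurcation [12], the realization of vector fields on slow manifolds [16], the gradient extension of a vector field [8], and Branicky's two-register simulation of discrete maps [4]. The versions needed here are proved in full.

Section 2 states the algorithm. Section 3 studies cycles of period two for the kernel function. Section 4 constructs the LO problems and analyzes the iterates and the barrier function. Section 5 proves the simulation and hardness theorems. Section 6 gives a numerical example, and Section 7 concludes.

Our notation is as follows. The norm is Euclidean and $e$ is the all-one vector. Products, powers and scalar functions of vectors are taken coordinatewise. The symbol $O(\cdot)$ hides an absolute constant, and $O^*(\cdot)$ hides a factor polynomial in the size of the system under discussion (Definition 1). For vectors, both refer to the norm. The hidden factors never depend on the time, the iteration, the run, or the parameters $\delta$ and $\Lambda$ being chosen.

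## 2. Preliminaries

For a strictly feasible $(x,y,s)$ and $\mu>0$, put
$$w=\frac{xs}\mu,\qquad v=\sqrt w,\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).$$
The search direction is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v)+\mu r. \tag{2}$$
The direction of [13] has $r=0$. We allow an arbitrary residual with $\|r\|\le1/n$ at each iteration, and call any resulting sequence a *run*.

**Algorithm 1: Primal-dual algorithm with a constant step size**

> **Input:** an *instance*, that is, rational data $A,b,c$, a strictly feasible point $(x^0,y^0,s^0)$, and numbers $\mu^0>0$, $\tau\ge1$ with $\Psi(v^0)\le\tau$.
>
> Start from $(x^0,y^0,s^0)$ and $\mu^0$. While $n\mu>\varepsilon$:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, solve (2) and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

**Remark 1** Near the $\mu$-center, an exact step multiplies $w-e$ by $1-\alpha\psi''(1)/2$ to first order, and $\psi''(1)=3p+1$. So the center repels when $\alpha(3p+1)>4$. Of the nine pairs tested in [13], only $(2.5,0.5)$ has this property.

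From now on $p=5/2$, $\alpha=1/2$, and $\varepsilon>0$ is a fixed rational number. Except in Section 6, $\theta=1/10$. Define
$$B(w)=\frac1{2w^2}\exp\Big(\frac5{2\sqrt w}-\frac52\Big),\quad F(w)=\frac w2+B(w),\quad H(w)=\frac{3w}2+B(w),\quad \varphi(w)=\psi(\sqrt w).$$

**Lemma 1** *If $\mu=1$, then consecutive inner iterates satisfy*
$$sx_++xs_+=H(xs)+\tfrac12r, \tag{3}$$
$$x_+^Ts_+=e^TF(xs)+\tfrac12e^Tr. \tag{4}$$

**Proof.** Since $v\psi'(v)=w-2B(w)$, equation (3) follows from (2). Summing (3) and using $(x_+-x)^T(s_+-s)=0$ gives (4). ■

Suppose that each index $i$ has a sign $J_i=\pm1$. We call a matrix *bipartite* if it is skew-symmetric and its $(i,j)$ entry vanishes whenever $J_i=J_j$.

**Lemma 2** *Let $\mathcal K$ be bipartite. After $x_i$ and $s_i$ are interchanged for all $i$ with $J_i=-1$, the relation $x=q+\mathcal Ks$ becomes the set of equality constraints of a pair (P), (D).*

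**Proof.** Splitting the vectors by sign, the relation reads $x'=q'-Gs''$, $x''=q''+G^Ts'$ for some matrix $G$. Take $A=(I\ \ G)$, $b=q'$ and $c=(0,q'')$. The primal vector is $(x',s'')$, the dual slack is $(s',x'')$, and $y=-s'$. ■

The interchange affects neither (3), (4) nor $\Psi$. We may therefore work directly with $x=q+\mathcal Ks$.

**Definition 1** A *system* $(Y,\zeta^0,R,\eta)$ consists of a polynomial vector field $Y$ on $\mathbb R^d$, a starting point $\zeta^0$, a radius $R$ and a tolerance $\eta>0$, all rational. An *orbit* is a locally Lipschitz curve $\zeta$, defined on $[0,T]$ with $T\ge0$ or on $[0,\infty)$, such that
$$\|\zeta(0)-\zeta^0\|\le\eta,\qquad \|\dot\zeta-Y(\zeta)\|\le\eta\quad\text{almost everywhere}.$$
The system is *confined* if $\|\zeta(t)\|<R$ along all orbits. Its *size* is the maximum of its encoding length, $R$, $1/\eta$ and the absolute values of the coefficients of $Y$. A *network* is a system whose field is $z\mapsto(D+K)z-z^3$, with $D$ diagonal and $K$ bipartite.

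## 3. The kernel function and its cycles

**Lemma 3** *On $(0,\infty)$ the following hold.*

(a) *$B'<0<B''$, $B'''<0$ and $2B'B'''<3(B'')^2$.*

(b) *The function $\varphi'(w)=\frac12-B(w)/w=1-F(w)/w$ is increasing and concave, and $\varphi(1)=\varphi'(1)=0$.*

**Proof.** With $u=5/(4\sqrt w)$, differentiation gives $B^{(k)}(w)=(-w)^{-k}B(w)P_k$, where
$$P_1=u+2,\qquad P_2=u^2+\tfrac{11}2u+6,\qquad P_3=u^3+\tfrac{21}2u^2+\tfrac{123}4u+24.$$
Since $3P_2^2-2P_1P_3=u^4+8u^3+\frac{93}4u^2+27u+12>0$, we get (a). The formula in (b) follows from (1). The function $B(w)/w$ is decreasing and convex, being a product of two positive functions with these properties. ■

Table 1 contains all the numerical evaluations that we need.

Table 1: Values of $B$ and $B'$, with error less than $10^{-3}$.

| $w$ | 0.68 | 0.72 | 0.87 | 0.88 | 1.20 | 1.23 | 10/7 | 1.65 | 1.66 | 1.85 | 1.86 |
|---|---|---|---|---|---|---|---|---|---|---|---|
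| $B$ | 1.840 | 1.507 | 0.791 | 0.761 | 0.279 | 0.258 | 0.163 | 0.106 | 0.104 | 0.075 | 0.074 |
| $-B'$ | 9.514 | 7.270 | 3.037 | 2.884 | 0.731 | 0.657 | 0.347 | 0.190 | 0.186 | 0.119 | 0.116 |

For a single coordinate and $r=0$, equation (3) reads
$$s_+=\Phi(s,x,x_+):=\frac{H(xs)-sx_+}x .$$
We first hold $x$ equal to $1$, so that $s_+=F(s)$. The time index of any quantity attached to a cycle is read modulo 2.

**Lemma 4** *The map $F$ sends each of the intervals $[1.2,1.23]$ and $[0.87,0.88]$ into the other. It has a cycle $\hat w_0\in[1.2,1.23]$, $\hat w_1\in[0.87,0.88]$. The numbers $f_k=F'(\hat w_k)$ satisfy $-0.24<f_0<0$ and $0<f_0f_1<0.61$. Moreover,*
$$\varphi(0.9\hat w_0)<\varphi(\hat w_1)<\varphi(\hat w_0). \tag{5}$$

**Proof.** By convexity and Table 1, $F'<0$ on $(0,1.23]$. The values of $F$ at $0.87$, $0.88$, $1.2$, $1.23$ are $1.226$, $1.201$, $0.879$, $0.873$, with error less than $10^{-3}$. This gives the inclusions, and hence the cycle. The table also gives $f_0>-0.24$ and $f_1>-2.54$.

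Concavity of $\varphi'$ implies $\varphi(1+t)\le\varphi(1-t)$ for $0\le t<1$. Thus $\varphi(0.9\hat w_0)\le\varphi(1.107)\le\varphi(0.893)<\varphi(\hat w_1)$. Comparing $\varphi'$ with its chords and using Lemma 3(b), we also get
$$\varphi(\hat w_0)\ge\frac{\hat w_0-\hat w_1}2\Big(1-\frac1{\hat w_0}\Big),\qquad \varphi(\hat w_1)\le\frac{\hat w_0-\hat w_1}2\Big(\frac1{\hat w_1}-1\Big).$$
Since $1/\hat w_1-1<0.15<1-1/\hat w_0$, (5) follows. ■

Next we let $x$ alternate between two values. By Table 1 and the convexity of $H$, each $\omega\in[0.68,0.72]$ has a unique partner $\tilde\omega\in(1.65,1.86)$ with $H(\tilde\omega)=H(\omega)$, and $H'(\omega)<0<H'(\tilde\omega)$. The function
$$t\mapsto\tilde\omega t+\omega/t-H(\tilde\omega) \tag{6}$$
has a positive derivative for $t\ge1$. Its value at $1$ is $\omega-\tilde\omega/2-B(\tilde\omega)<0$, and its value at $3/2$ is $2\omega/3-B(\tilde\omega)>0$. So it has a unique zero $\rho\in(1,3/2)$. Both $\tilde\omega$ and $\rho$ are analytic in $\omega$. The points
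$$(\bar x_0,\bar s_0)=(1,\tilde\omega),\qquad(\bar x_1,\bar s_1)=(\rho,\omega/\rho)$$
form a cycle, in the sense that $\bar s_{k+1}=\Phi(\bar s_k,\bar x_k,\bar x_{k+1})$. Put $\bar w_k=\bar x_k\bar s_k$ and
$$g_k(a)=\Phi(\bar s_k+a,\bar x_k,\bar x_{k+1})-\bar s_{k+1},\qquad \lambda_k=g_k'(0)=H'(\bar w_k)-\frac{\bar x_{k+1}}{\bar x_k}.$$

**Lemma 5** *There are constants $\omega^*\in(0.68,0.72)$, $\nu\in(0,1]$ and $\kappa>0$ with the following properties. At $\omega^*$ we have $\lambda_0\lambda_1=-1$. For every $t$ near $0$ there is a unique $\omega$ near $\omega^*$ with $(\lambda_0\lambda_1)^2=1+t$. It satisfies $\omega-\omega^*=O(|t|^\nu)$, and for small $a$,*
$$g_1\circ g_0\circ g_1\circ g_0(a)=(1+t)a-\kappa a^3+O\big(|t|a^2+|t|^\nu|a|^3+a^4\big). \tag{7}$$

**Proof.** For $\omega=0.68$, Table 1 gives $\tilde\omega>1.85$, and (6) is positive at $1.26$. Hence $\rho<1.26$, $\lambda_0>0.12$ and $\lambda_1<-8.8$, so $\lambda_0\lambda_1<-1$. For $\omega=0.72$, we have $\tilde\omega<1.66$, and (6) is negative at $1.18$. Hence $\rho>1.18$, $\lambda_0<0.135$ and $-6.8<\lambda_1<0$, so $\lambda_0\lambda_1>-1$.

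The analytic function $\lambda_0\lambda_1+1$ therefore has a zero $\omega^*$ of odd order. Let $\nu$ be the reciprocal of that order. This proves everything except (7).

Up to affine changes of argument and value, $g_k$ is the function $B(w)+Cw$, where $C=\frac32-\bar x_{k+1}/\bar x_k>0$. Lemma 3(a) gives $2(B'+C)B'''<3(B'')^2$. So the Schwarzian derivative $Sg=g'''/g'-\frac32(g''/g')^2$ is negative at $0$ for both $g_0$ and $g_1$. The same holds for their composition, because $S(g_1\circ g_0)(0)=\lambda_0^2Sg_1(0)+Sg_0(0)$.

Write $g_1\circ g_0(a)=\lambda a+c_2a^2+c_3a^3+O(a^4)$. The second iterate of this map is
$$\lambda^2a+\lambda(1+\lambda)c_2a^2+\lambda\big(2c_2^2+(1+\lambda^2)c_3\big)a^3+O(a^4).$$
At $\omega^*$ its cubic coefficient is $-2(c_2^2+c_3)=\frac13S(g_1\circ g_0)(0)<0$. Calling this number $-\kappa$ gives (7). ■

From now on, $\rho$ and $\lambda_k$ denote the values at $\omega^*$. On the same cycle, define $\bar f_k=F'(\bar w_k)$ and
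$$\beta_k=\Phi_x+\lambda_k\Phi_{x_+}=\frac{\bar s_k\bar x_{k+1}-\bar x_k\bar s_{k+1}}{\bar x_k^2},$$
where the partial derivatives are taken at $(\bar s_k,\bar x_k,\bar x_{k+1})$. Finally, put
$$\gamma=2\Big(\frac{\beta_0}{\lambda_0}+\frac{\beta_1}{\lambda_1}\Big),\qquad \chi=-\frac{1+f_0\bar f_1+(\bar f_0-f_0)\lambda_1/\rho}{1+f_0f_1},\qquad \Gamma=-\rho\lambda_0\big(\varphi'(\omega^*)+\chi\varphi'(\hat w_1)\big).$$
The constant $\gamma$ will measure how strongly the coordinates act on each other, and $\Gamma$ how strongly they act on $\Psi$.

**Lemma 6** *Both $\gamma$ and $\Gamma$ are positive.*

**Proof.** We have $\lambda_1<0<\lambda_0$. Also $\beta_0=\tilde\omega\rho-\omega^*/\rho>0$ and $\beta_1=-\beta_0/\rho^2<0$. Hence $\gamma>0$.

Table 1 gives $\bar f_0>0$ and $-9.02<\bar f_1<0$. Thus $(\bar f_0-f_0)\lambda_1<0$ and $1+f_0\bar f_1<3.2$, so $\chi>-3.2$. It also gives $\varphi'(\omega^*)<-1.59$ and $-0.42<\varphi'(\hat w_1)<0$. Since $3.2\cdot0.42<1.59$, we get $\Gamma>0$. ■

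## 4. Analysis of the algorithm

Fix a confined network on $\mathbb R^N$, with field $Z(z)=(D+K)z-z^3$, starting point $z^0$, radius $R$ and tolerance $\eta$. Let $1/\delta$ be an integer given by a sufficiently large polynomial in its size. Put
$$h=\kappa\delta^2,\qquad M=N^2\delta^{-8},\qquad n=N+2M.$$
We normalize $\mu=1$ during the inner loop. Its iterates are $(x_k,s_k)$, $k\ge0$, with coordinates $x_{k,i},s_{k,i}$. A *continued run* is a run of the inner loop in which the test $\Psi\le\tau$ is ignored.

### 4.1. The LO problem and its iterates

We call the indices $i\le N$ *cells*, and give them their signs from the network. The indices $l>N$ form the *pump*, with $M$ of each sign. For cell $i$, let $\omega_i$ be given by Lemma 5 with $t=hD_{ii}$. Denote the data of its cycle by $\bar x_{k,i},\bar s_{k,i},\bar w_{k,i}$. In this section $g_k$ acts on $\mathbb R^N$, using the parameter $\omega_i$ in coordinate $i$.

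Define $q_i$ and $\xi_i$ by the two equations
$$q_i+\xi_i\hat w_k=\bar x_{k,i}-\frac h\gamma\sum_{j\le N}K_{ij}\bar s_{k,j},\qquad k=0,1.$$
These numbers are $O(1)$. The constraints are
$$\begin{aligned}
x_i&=q_i+\frac h\gamma\sum_{j\le N}K_{ij}s_j+\frac{\xi_i}M\sum_{l>N,\ J_l\ne J_i}s_l &&(i\le N),\\
x_l&=1-\frac1M\sum_{i\le N,\ J_i\ne J_l}\xi_is_i &&(l>N).
\end{aligned} \tag{8}$$
They have the form required by Lemma 2.

To define the starting point, let $\bar\pi_k$ be the solution of period two of
$$\bar\pi_{k+1}=f_k\bar\pi_k+\sum_{i\le N}\big(F(\bar w_{k,i})-\bar w_{k+1,i}\big). \tag{9}$$
It exists and is $O(N)$ because $0<f_0f_1<0.61$. Put $s_{0,i}=\bar s_{0,i}+\delta z_i^0$ for the cells. By (8), this determines $x_{0,l}$ for the pump. Choose $s_{0,l}$ so that
$$x_{0,l}s_{0,l}=\hat w_0+\frac{\bar\pi_0+\chi'\delta e^Tz^0}{2M},\qquad \chi'=\frac{(1+\chi)\rho\lambda_0-\bar f_0}{f_0}. \tag{10}$$
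Finally, round $q_i$, $\xi_i$, $h/\gamma$ and the coordinates of $s_0$ to rationals, with errors at most $n^{-3}$. Define $x_0$ by the rounded constraints. The rounding errors are absorbed by the error terms below.

We measure the deviations from the cycles by
$$a_k=(s_{k,i}-\bar s_{k,i})_{i\le N},\qquad \sigma_k=(s_{k,l}-\hat w_k)_{l>N}.$$
Since $N/\sqrt M=\delta^4$, we have $\sigma_0=O(\delta^4)$, and (8) gives
$$\begin{aligned}
(x_{k,i}-\bar x_{k,i})_{i\le N}&=\tfrac h\gamma Ka_k+O\big(\delta^4(1+\|a_k\|+\|\sigma_k\|)\big),\\
(x_{k,l}-1)_{l>N}&=O\big(\delta^4(1+\|a_k\|+\|\sigma_k\|)\big).
\end{aligned} \tag{11}$$

**Lemma 7** *Every continued run is strictly feasible for all $k$. It satisfies $a_k=O^*(\delta)$, $\sigma_k=O(\delta^4)$ and*
$$a_{k+1}=\lambda_ka_k+O^*(\delta^{1+\nu}). \tag{12}$$
*The polygonal curve with vertices $z(jh)=a_{4j}/\delta$, $j\ge0$, is an orbit of the network.*

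**Proof.** We begin with one step. Suppose that $a_k=O^*(\delta)$ and $\|\sigma_k\|\le\delta$. By (11) the iterate is positive, so the next one exists, and
$$s_{k+1}=\Phi(s_k,x_k,x_{k+1})+O(1/n).$$
The function $\Phi$ is affine in its last argument, with bounded slope. Using (11) at $k$ and $k+1$, we get
$$\|a_{k+1}\|+\|\sigma_{k+1}\|\le O^*(\delta)+O^*(\delta^2)\big(\|a_{k+1}\|+\|\sigma_{k+1}\|\big).$$
So the left side is $O^*(\delta)$, and the errors in (11) are $O(\delta^4)$ at both times.

For the pump, the identity $\Phi(s,1,1)=F(s)$ now gives
$$\|\sigma_{k+1}\|\le(|f_k|+O(\delta))\|\sigma_k\|+O(\delta^4). \tag{13}$$
For the cells, the deviations of $x$ in (11) are $O^*(\delta^3)$. All arguments of $\Phi$ are within $O^*(\delta^\nu)$ of the cycle at $\omega^*$. Taking partial derivatives on that cycle, we obtain
$$a_{k+1}=g_k(a_k)+\tfrac h\gamma\big(\Phi_xKa_k+\Phi_{x_+}Ka_{k+1}\big)+O^*(\delta^{3+\nu}).$$
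This implies (12). Substituting (12) on the right gives
$$a_{k+1}=g_k(a_k)+\tfrac h\gamma\beta_kKa_k+O^*(\delta^{3+\nu}). \tag{14}$$

We now use induction on $j$. Assume that $z$ is an orbit on $[0,jh]$ and that $\|\sigma_{4j}\|\le C\delta^4$, where $C$ is a large absolute constant. This holds for $j=0$. Confinement gives $\|a_{4j}\|<R\delta$. So the estimates above apply to the next four steps, with constants independent of $j$. By (13) and Lemma 4,
$$\|\sigma_{4j+4}\|\le\tfrac12\|\sigma_{4j}\|+O(\delta^4)\le C\delta^4.$$

Compose (14) over these four steps. To leading order, the coupling term of step $k$ acquires the multipliers of the other three steps. Their product is $1/\lambda_k$, because $(\lambda_0\lambda_1)^2=1$. By the definition of $\gamma$, the four terms add up to $hKa_{4j}+O^*(\delta^{3+\nu})$. Together with (7), this yields
$$a_{4j+4}=a_{4j}+h(D+K)a_{4j}-\kappa a_{4j}^3+O^*(\delta^{3+\nu}).$$
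Thus the next segment of $z$ has slope $Z(z(jh))+O^*(\delta^\nu)$. Along this segment $Z$ varies by $O^*(h)$. The total error is at most $\eta$, so $z$ is an orbit on $[0,(j+1)h]$. ■

### 4.2. Behavior of the barrier function

Each pump coordinate barely reacts to the cells, but their total reaction contributes to $\Psi$ at the same order as the cells do. We compute it from (4). Let $\Psi_k$ be the barrier value at iterate $k$, and put
$$\Psi^*=2M\varphi(\hat w_1)+\varphi'(\hat w_1)\bar\pi_1+\sum_{i\le N}\varphi(\omega_i).$$

**Lemma 8** *Along every continued run, $\Psi_k=2M\varphi(\hat w_k)+O(N)$, and*
$$\Psi_{4j+1}=\Psi^*-\Gamma\delta\,e^Tz(jh)+O^*(\delta^{1+\nu}),\qquad \Psi_{4j+3}=\Psi^*+\Gamma\delta\,e^Tz(jh)+O^*(\delta^{1+\nu}).$$

**Proof.** Put
$$\pi_k=\sum_{l>N}(w_{k,l}-\hat w_k),\qquad u_k=\sum_{i\le N}(w_{k,i}-\bar w_{k,i}).$$
The vector $(w_{k,l}-\hat w_k)_{l>N}$ has norm $O(\delta^4)$. Hence $\pi_k=O(\sqrt M\delta^4)=O(N)$, and second-order Taylor remainders summed over the pump are $O(\delta^8)$. This gives the first claim.

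Write $\approx$ for equality up to $O^*(\delta^{1+\nu})$. By (11), $u_k\approx e^Ta_k$ for even $k$, and $u_k\approx\rho e^Ta_k$ for odd $k$. So (12) gives
$$u_k\approx\rho\lambda_0u_{k-1},\qquad u_{k+1}\approx\frac{\lambda_1}\rho u_k,\qquad u_{k+2}\approx-u_k\qquad(k\text{ odd}). \tag{15}$$
Expand (4), subtract (9), and use $|e^Tr|\le n^{-1/2}\le\delta^4$. For $\tilde\pi_k=\pi_k-\bar\pi_k$ this gives
$$\tilde\pi_{k+1}\approx f_k\tilde\pi_k+\bar f_ku_k-u_{k+1}. \tag{16}$$
For odd $k$, two applications of (16), together with (15) and the definition of $\chi$, yield
$$\tilde\pi_{k+2}-\chi u_{k+2}\approx f_0f_1(\tilde\pi_k-\chi u_k).$$
By (10) we have $\tilde\pi_0\approx\chi'u_0$, and then (16) gives $\tilde\pi_1\approx\chi u_1$. Since $0<f_0f_1<0.61$, the errors sum geometrically. Thus $\tilde\pi_k\approx\chi u_k$, uniformly over odd $k$. For these $k$,
$$\Psi_k-\Psi^*\approx\varphi'(\hat w_1)\tilde\pi_k+\varphi'(\omega^*)u_k\approx-\frac\Gamma{\rho\lambda_0}u_k.$$
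The lemma follows from (15) and $u_{4j}\approx\delta e^Tz(jh)$. ■

We call an instance *regular* if $\tau=\Theta(n)$, with absolute constants, if Algorithm 1 makes exactly one barrier update, and if every continued run is strictly feasible with $\frac23\mu\le x_is_i\le2\mu$ for all $i$.

**Theorem 1** *From a confined network one can compute, in time polynomial in its size, a regular instance with the following properties. Every continued run determines an orbit $z$ as in Lemma 7. If $|e^Tz(jh)|\le1/3$, then the test $\Psi\le\tau$ fails at the iterates $4j,\dots,4j+3$. If $|e^Tz(t)|\ge2/3$ for some $t\in[jh,(j+1)h]$, then it holds at one of them.*

**Proof.** Take a rational $\tau$ within $\delta^2$ of $\Psi^*-\Gamma\delta/2$. Then $\tau=2M\varphi(\hat w_1)+O(N)=\Theta(n)$. By (5) and Lemma 8, the test fails at all even iterates. The claims for odd iterates follow from Lemmas 6 and 8, since $e^Tz$ varies by $O^*(h)$ on each segment. The bounds on $x_is_i$ follow from Lemma 7, because the products on all the cycles lie in $[0.68,1.86]$.

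Start Algorithm 1 at $(x_0,s_0)$ with $\mu^0=10/9$. By (5),
$$\Psi(v^0)=2M\varphi(0.9\hat w_0)+O(N)<\tau,$$
so this is an instance. The first update gives $\mu=1$. Now multiply $c$, $y^0$, $s^0$ and $\mu^0$ by $\varepsilon/n$ in the pair (P), (D). This only rescales the dual iterates, and it makes the first update the last one.

The dimension $n$ is polynomial in the size, and all real numbers are needed only to accuracy $n^{-O(1)}$. The roots $\omega^*$ and $\omega_i$ can be found by bisection on a fixed interval, where $\lambda_0\lambda_1$ is monotone and has a Hölder continuous inverse. The other numbers come from simple roots and explicit formulas. So the construction takes polynomial time. ■

## 5. Iteration complexity

### 5.1. Polynomial differential equations

Networks are special systems, because $K$ must be bipartite. We show that they can nevertheless follow any confined system. We say that a system *reproduces* another through a map $\Pi$ if it is confined and $\Pi$ takes each of its orbits to an orbit of the other.

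In each construction below, $\Lambda$ is an integer given by a sufficiently large polynomial in the size of the given system. The new system has polynomial size and is computed in polynomial time. We use the following consequence of variation of constants. If $C$ is a fixed matrix whose eigenvalues have negative real parts, and $\dot E=\Lambda CE+f$, then
$$\sup\|E\|=O\big(\|E(0)\|+\Lambda^{-1}\sup\|f\|\big). \tag{17}$$

Each proof works on an initial time interval on which certain stated bounds hold. It shows that the image curve is an orbit there and, using confinement, that the bounds hold strictly. By continuity they then hold along the whole orbit. They also supply the radius of the new system.

**Lemma 9** *A confined system whose degree is bounded by a fixed constant is reproduced, through a coordinate projection, by a system of degree at most two.*

**Proof.** For each monomial $\mathfrak m$ of degree at least two, up to the given bound, fix a factorization $\mathfrak m=\mathfrak m'\zeta_j$. Add a variable $u_{\mathfrak m}$ with starting value $\mathfrak m(\zeta^0)$ and equation
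$$\dot u_{\mathfrak m}=\Lambda(u_{\mathfrak m'}\zeta_j-u_{\mathfrak m}),$$
where $u_{\zeta_i}$ means $\zeta_i$. Replace $\mathfrak m$ by $u_{\mathfrak m}$ in $Y$, and take tolerance $1/\Lambda$.

Put $E_{\mathfrak m}=u_{\mathfrak m}-\mathfrak m(\zeta)$. While $\|\zeta\|\le R$ and all $|E_{\mathfrak m}|\le1$, we have
$$\dot E_{\mathfrak m}=-\Lambda E_{\mathfrak m}+\Lambda\zeta_jE_{\mathfrak m'}+O^*(1).$$
By (17) and induction on the degree, $E_{\mathfrak m}=O^*(1/\Lambda)$. Hence $\dot\zeta=Y(\zeta)+O^*(1/\Lambda)$. ■

The next step adds adjoint variables, which could grow exponentially. We prevent this by placing the original variables in a rapidly rotating frame.

**Lemma 10** *A confined system of degree at most two is reproduced by a system of the form*
$$\dot u=X(u),\qquad\dot\xi=X'(u)^T\xi, \tag{18}$$
*where $X$ is the sum of a linear map and a homogeneous cubic map. Along each orbit, one fixed coordinate of the new system is within $0.01$ of $\zeta_1\cos\vartheta$, where $\vartheta$ is a Lipschitz function with $\dot\vartheta\ge4$.*

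**Proof.** Write $Y_j(\zeta)=\sum_{k,l=0}^dY_{jkl}\zeta_k\zeta_l$, with $\zeta_0=1$. In this proof a bar denotes complex conjugation. On $\mathbb C^{d+1}=\mathbb R^{2d+2}$ define
$$\begin{aligned}
X_0&=\Lambda(\mathrm i+1-|u_0|^2)u_0,\\
X_j&=\Lambda\big(\mathrm iu_j+u_0^2\bar u_j-|u_0|^2u_j\big)+\bar u_0\sum_{k,l}Y_{jkl}u_ku_l\qquad(j\ge1).
\end{aligned}$$
Start at $u=(1,\zeta^0)$, $\xi=0$, with tolerance $1/\Lambda$.

Write $u_0=\varrho\exp(\mathrm i\vartheta)$. Then $|\dot\varrho-\Lambda\varrho(1-\varrho^2)|\le1/\Lambda$. It follows that $|\varrho-1|\le1/\Lambda$ throughout, and that $\dot\vartheta=\Lambda+O(1/\Lambda)$.

Put $U_j=\exp(-\mathrm i\vartheta)u_j$, and let $\zeta_j=\operatorname{Re}U_j$ for $j\ge1$. While $\|\zeta\|\le R$ and $\|\operatorname{Im}U\|\le1$,
$$\dot U_j=-2\mathrm i\Lambda\varrho^2\operatorname{Im}U_j+\varrho\sum_{k,l}Y_{jkl}U_kU_l+O^*(1/\Lambda)\qquad(j\ge1).$$
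The imaginary part and (17) give $\operatorname{Im}U=O^*(1/\Lambda)$. The real part then gives $\dot\zeta=Y(\zeta)+O^*(1/\Lambda)$. So $\zeta$ is an orbit, and $\operatorname{Re}u_1=\zeta_1\cos\vartheta+O^*(1/\Lambda)$.

It remains to bound $\xi$. The transpose of the real-linear map $t\mapsto c_1t+c_2\bar t$ is $t\mapsto\bar c_1t+c_2\bar t$. Put $\Xi_j=\exp(-\mathrm i\vartheta)\xi_j$ and $\Xi'=(\Xi_1,\dots,\Xi_d)$. Since $X_0$ depends only on $u_0$, we obtain
$$\begin{aligned}
\dot\Xi_j&=\Lambda\big(-(1+2\mathrm i)\Xi_j+\bar\Xi_j\big)+O^*\big(\|\Xi'\|+1/\Lambda\big)\qquad(j\ge1),\\
\dot\Xi_0&=\Lambda\big(-(1+2\mathrm i)\Xi_0-\bar\Xi_0\big)+O^*\big(|\Xi_0|+\Lambda\|\Xi'\|+1/\Lambda\big).
\end{aligned}$$
Both maps $t\mapsto-(1+2\mathrm i)t\pm\bar t$ have trace $-2$ and determinant $4$, so (17) applies. On any bounded time interval it gives
$$\sup\|\Xi'\|\le O^*(1/\Lambda)\big(1+\sup\|\Xi'\|\big).$$
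Hence $\Xi'=O^*(1/\Lambda)$. The same argument then gives $\Xi_0=O^*(1/\Lambda)$. ■

**Lemma 11** *A confined system of the form (18), with $X$ as in Lemma 10, is reproduced by a network through a linear map. One can arrange that the sum of the network coordinates stays within $0.01$ of a prescribed coordinate of (18).*

**Proof.** Write $\zeta=(u,\xi)$, and let $P$ be the matrix that interchanges $u$ and $\xi$. The field (18) is $P\nabla V$, where
$$V=\xi^TX(u)=\tfrac12\zeta^TS\zeta+V_4(\zeta),$$
$S$ is symmetric and $V_4$ is a quartic form. We first find rational linear forms $U_i$ and signs $J_i$ such that
$$\sum_iJ_iU_i(\zeta)^2=\zeta^TP\zeta,\qquad\sum_iJ_iU_i(\zeta)^4=-4V_4(\zeta), \tag{19}$$
and such that $\sum_iU_i(\zeta)$ is the prescribed coordinate.

The forms $u_j\pm\xi_j/2$, with signs $\pm1$, give the first identity. For linear forms $f,g$, take
$$f+g,\ f+g,\ f-2g\ \text{ with sign }+1,\qquad f-g,\ f-g,\ f+2g\ \text{ with sign }-1.$$
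These six forms contribute $0$ to the first sum and $-48fg^3$ to the second. Every quartic monomial is a sum of four terms of the form $fg^3$, since
$$24t_1t_2t_3=\sum_{j,k=\pm1}jk(t_1+jt_2+kt_3)^3.$$
So we can attain the second identity. Finally, two copies of one form, with opposite signs, correct $\sum_iU_i$ without affecting (19).

Let $U$ have rows $U_i$, and let $J=\operatorname{diag}(J_i)$. By (19), $U^TJU=P$ and $\nabla V_4=-U^TJ(U\zeta)^3$. Put
$$W=PU^TJ,\qquad L=-\Lambda(I-UW)+UPSW.$$
Then $WU=I$, and $JL$ is symmetric. Consider the system
$$\dot z=Lz-z^3, \tag{20}$$
with starting point $U\zeta^0$ and tolerance $1/\Lambda$. Put $\zeta=Wz$ and $E=z-U\zeta$. While $\|\zeta\|\le R$ and $\|E\|\le1$, we have $\dot E=-\Lambda E+O^*(1)$. Thus $E=O^*(1/\Lambda)$, and
$$\dot\zeta=PS\zeta-W(U\zeta)^3+O^*(1/\Lambda)=P\nabla V(\zeta)+O^*(1/\Lambda).$$
So (20) reproduces (18), and $e^Tz$ is within $O^*(1/\Lambda)$ of the prescribed coordinate.

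We now regard (20) as the given system and choose a new $\Lambda$. Let $G$ have one column for each pair $i<j$ with $J_i=J_j$. This column has $1$ in row $i$, $-L_{ij}$ in row $j$, and zeros elsewhere. Since $JL$ is symmetric,
$$L=D_0+K_0-GG^T,$$
with $D_0$ diagonal and $K_0$ bipartite. For each column add a coordinate of sign $-J_i$, and collect these coordinates in $z'$. Then
$$\dot z=(D_0+K_0)z-\Lambda Gz'-z^3,\qquad \dot z'=\Lambda G^Tz-\Lambda^2z'-(z')^3$$
is a network. Start at $z=U\zeta^0$, $z'=G^Tz/\Lambda$, with tolerance $\Lambda^{-2}$.

Put $E'=\Lambda z'-G^Tz$. While $z$ lies in the confining ball of (20) and $\|E'\|\le1$, we have $\dot E'=-\Lambda^2E'+O^*(1)$. Hence $E'$ and $z'$ are $O^*(1/\Lambda)$, and $\dot z=Lz-z^3+O^*(1/\Lambda)$. The network therefore reproduces (20), and its coordinate sum differs from $e^Tz$ by $O^*(1/\Lambda)$. ■

**Theorem 2** *Let $p=5/2$, $\alpha=1/2$ and $\theta=1/10$, and fix a bound on the degree. From a confined system one can compute a regular instance in time polynomial in the size of the system. There are a number $h\in(0,1)$ and a map $\Pi$ such that every continued run has an orbit $\zeta$ on $[0,\infty)$ with the following properties.*

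(a) *$\Pi(x_{4j},s_{4j})=\zeta(jh)$ for all $j\ge0$.*

(b) *If $|\zeta_1(jh)|\le1/4$, then the test $\Psi\le\tau$ fails at the iterates $4j,\dots,4j+3$.*

(c) *If $|\zeta_1|\ge3/4$ on a time interval of length $1$, then the test holds at some iterate.*

**Proof.** Apply Lemmas 9, 10 and 11, and then Theorem 1. This gives (a) and the estimate $|e^Tz-\zeta_1\cos\vartheta|\le0.02$. Part (b) follows. For (c), note that $\dot\vartheta\ge4$, so $|\cos\vartheta|=1$ at some time in every interval of length $1$. ■

### 5.2. Termination

A *Boolean process* is a sequence $\mathbf b^{j+1}=T(\mathbf b^j)$ in $\{0,1\}^d$, where $\mathbf b^0_1=0$ and each component of $T$ depends on at most two variables. Its *halting time* $j^*\le\infty$ is the first $j$ with $\mathbf b_1^j=1$.

Deciding whether $j^*<\infty$ is PSPACE-hard by a standard argument. Write one step of a polynomial-space machine as a layered circuit with gates of fan-in at most two. Identify its output layer with its input layer, and initialize the intermediate layers by evaluating them on the initial configuration. When all gates are updated simultaneously, the input layer runs through the successive configurations. Let the first coordinate be its acceptance bit.

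**Lemma 12** *From a Boolean process one can compute, in polynomial time, a confined system of polynomial size whose degree is bounded by an absolute constant. Every orbit on $[0,\infty)$ has $|\zeta_1(t)|\le1/4$ for $t\le j^*$. If $j^*<\infty$, it also has $\zeta_1\ge3/4$ on an interval of length $1$.*

**Proof.** Extend $T$ multilinearly. Let $\operatorname{rd}(t)=\min\{1,\max\{0,3t-1\}\}$ and $t^\pm=\max\{\pm t,0\}$. For $\zeta=(u,u',o)\in\mathbb R^d\times\mathbb R^d\times\mathbb C$, consider
$$\begin{aligned}
\dot u&=10(\operatorname{Im}o)^-\big(\operatorname{rd}(u')-u\big),\\
\dot u'&=10(\operatorname{Im}o)^+\big(T(\operatorname{rd}(u))-u'\big),\\
\dot o&=(\mathrm i+1-|o|^2)o,
\end{aligned}$$
starting at $(\mathbf b^0,\mathbf b^0,-\mathrm i)$. Each scalar right side for $u$ and $u'$ belongs to a fixed finite list of continuous functions of at most four variables. Replace these functions by rational polynomials that approximate them within $10^{-3}$ on $[-2,2]^4$. Take tolerance $10^{-3}$. While all coordinates lie in $[-2,2]$, an orbit satisfies each displayed scalar equation with error at most $0.002$.

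The modulus and the angular speed of $o$ stay in $[0.99,1.01]$. After an initial partial phase, time splits into alternating *computing* phases, where $\operatorname{Im}o>0$, and *copying* phases, where $\operatorname{Im}o<0$. Each full phase has length between $3$ and $4$, and $\int|\operatorname{Im}o|\,dt>1$ over it.

In each phase one of the registers $u,u'$ rests, and its coordinates drift by at most $0.008$. Suppose that it starts within $0.01$ of a Boolean vector in each coordinate. Then its rounding is constant, so the other register has a constant Boolean target. By variation of constants, each coordinate of the moving register stays within $0.008$ of the segment from its initial value to its target. After a full phase it is within $3\exp(-10)+0.008<0.01$ of the target. The same bound holds after the initial partial phase, in which it starts within $0.001$ of the target.

By induction, the $j$th computing phase brings $u'$ to $\mathbf b^j$, and the $j$th copying phase brings $u$ to $\mathbf b^j$, each within $0.01$. All register coordinates stay in $[-0.03,1.03]$, so the system is confined with $R=2d+2$. We have $|u_1|\le0.03$ until copying phase number $j^*$, which begins after time $j^*$. Throughout the next phase, $u_1\ge0.98$. ■

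**Theorem 3** *Let $p=5/2$, $\alpha=1/2$ and $\theta=1/10$. From a Boolean process one can compute, in polynomial time, a regular instance such that:*

(a) *if $j^*=\infty$, no run of Algorithm 1 terminates;*

(b) *if $j^*<\infty$, every run terminates, after at least $j^*$ inner iterations.*

*In particular, when the starting point and $\tau$ are part of the input, deciding whether Algorithm 1 terminates is PSPACE-hard. This holds for exact directions and for every rule that produces residuals with $\|r\|\le1/n$.*

**Proof.** Apply Theorem 2 to the system of Lemma 12. Every run is an initial part of a continued run. Since $h<1$, Theorem 2(b) shows that the test fails at the iterates $4j,\dots,4j+3$ for every integer $j\le j^*$. If $j^*<\infty$, Theorem 2(c) shows that it eventually holds. ■

**Corollary 1** *For the parameters of Theorem 3, there are a constant $c_0>0$ and regular instances of arbitrarily large encoding length $\mathcal L$ on which every run terminates, but only after at least $2^{\mathcal L^{c_0}}$ inner iterations.*

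**Proof.** Apply Theorem 3 to a machine that counts to $2^k$ in binary and then accepts. Here $j^*\ge2^k$ and $\mathcal L\le k^{O(1)}$. ■

## 6. A numerical example

The instances above are large and have a specially chosen threshold. Failure to terminate already occurs with the exact parameter values tested in [13]. Take
$$p=2.5,\qquad\alpha=0.5,\qquad\theta=0.3,\qquad\tau=3,\qquad\varepsilon=10^{-8}.$$
Let $A=I$ and $b=c=e$, with $n\ge200$. Start on the central path, at $x^0=s^0=e$, $y^0=0$, $\mu^0=1$, and use exact directions.

Here $\Delta x=0$, so each product $w_i$ follows the map $F$. After the first update $w_i=10/7$, and Table 1 gives $F(10/7)\in[0.87,0.88]$. By Lemma 4, $w_i$ then alternates between $[0.87,0.88]$ and $[1.2,1.23]$ forever. Since $\varphi'$ is concave and $\varphi''(1)=17/8$,
$$\varphi(0.88)\ge\tfrac{17}{16}(0.12)^2>0.015,\qquad\varphi(1.2)\ge0.1\,\varphi'(1.2)>0.026.$$
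Hence $\Psi>0.015n\ge\tau$ at every inner iterate, and the first inner loop never ends.

## 7. Concluding remarks

With $p=5/2$ and the constant step size $1/2$, the inner loop based on (1) can simulate every confined polynomial system. Its termination is PSPACE-hard to decide when the starting point and the threshold are part of the input. Thus, unless P = PSPACE, there is no polynomial-time test for whether this step size works on a given instance, although the LO problem itself can be solved in polynomial time.

Two questions remain. Our instances have $\tau=\Theta(n)$ and start off the central path, and we do not know whether hardness persists for $\tau=3$ and an exactly centered start. Our pump also relies on the instability of the $\mu$-center, so the proof does not cover the range $\alpha(3p+1)<4$.
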